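\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathbf{Er}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\Sol}{\mathbf{S}}

\title{Simultaneous Stabilization of Error Bounds\\ for Convex Functions on Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local error bound of a convex inequality is stable exactly when the infimum of the directional derivative over the unit sphere is nonzero. The absolute value of this infimum is the margin of stability. We show that any $N$ proper lower semicontinuous convex inequalities, each active at a given reference point, can be made stable by one common linear perturbation of norm less than $\varepsilon$, with a margin independent of the functions and of the dimension. In a Hilbert space every margin below $\varepsilon/(2N)$ can be reached, and this value is optimal. In an arbitrary Banach space we obtain the margin $c_\alpha\varepsilon/N^{\alpha}$ for every $\alpha>(1+\sqrt5)/2$; we do not know the optimal exponent there. Countable families are treated under summability conditions on the margins. As an application, given finitely many semi-infinite linear systems with bounded data, one linear perturbation makes all their Hoffman constants stay away from zero under small changes of the individual rows that preserve the residuals at the reference points.
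\end{abstract}

\section{Introduction}

This paper asks whether stable error bounds can be produced, for many convex inequalities at once, by one small change of the data. Let $f$ be a proper lower semicontinuous convex function on a Banach space $\X$, let $\Sol_f:=\{x: f(x)\le0\}$, and let $f(\bar x)=0$. An \emph{error bound} is an estimate
\[
c\,\dist(x,\Sol_f)\le[f(x)]_+
\]
with $c>0$. It is \emph{global} if it holds on $\X$, and \emph{local} if it holds near $\bar x$.

Such estimates go back to Hoffman \cite{H} for linear systems and to Robinson \cite{R} for convex ones. Their role in sensitivity analysis and in convergence proofs is surveyed in \cite{P}. The behaviour of the constant under perturbations was examined by Luo and Tseng \cite{LT}, Deng \cite{D}, and Az\'e and Corvellec \cite{AC}. Ngai, Kruger and Th\'era \cite{NKT,KNT} characterized stability through the boundary of the subdifferential, and Kruger, L\'opez and Th\'era \cite{KLT} computed the radius of stability of local error bounds. Wei, Th\'era and Yao \cite{WTY} gave the primal form of the criterion: the local error bound at $\bar x$ is stable if and only if
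\begin{equation}\label{gamma}
\gamma(f,\bar x):=\inf_{\|h\|=1}d^+f(\bar x,h)\neq0 .
\end{equation}
They also showed that it suffices to test linear perturbations, which for a system means adding the same functional to every constraint. We call $|\gamma(f,\bar x)|$ the \emph{margin} of $f$ at $\bar x$.

These results decide whether a given inequality is stable. They do not say how much stability can be gained when it is not. For one inequality at one point the answer is easy, since a linear perturbation of norm less than $\varepsilon$ can produce any margin below $\varepsilon/2$. But one problem usually gives rise to many numbers \eqref{gamma}: one for each active set, each right-hand side, each block of constraints, or each branch of a disjunction. A common perturbation moves all of them, and it may push one to zero while repairing another. Repairing them one after another gives margins that decay geometrically in their number $N$. In infinite dimensions a random perturbation does not help either (Remark~\ref{rem:random}).

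We prove that margins of polynomial size are always available. Let the common perturbation be required to have norm less than $\varepsilon$.
\begin{itemize}
\item[-] In a Hilbert space, finitely or countably many inequalities can be given margins $r_i$ whenever $2\sum_ir_i<\varepsilon$. The constant $2$ is optimal (Theorem~\ref{th:hilbert}). The order $\varepsilon/N$ persists when $\X^*$ is $2$-uniformly smooth (Theorem~\ref{th:smooth}).
\item[-] In every Banach space, $N$ inequalities can be given the margin $c_\alpha\varepsilon/N^\alpha$ for any $\alpha>(1+\sqrt5)/2$, where $c_\alpha$ depends only on $\alpha$ (Theorem~\ref{th:main}). Countably many can be given margins of order $\varepsilon/i^2$, up to logarithmic factors (Theorem~\ref{th:countable}).
\item[-] For $N$ semi-infinite linear systems with bounded data, the global Hoffman constants can be stabilized simultaneously against independent perturbations of the rows that preserve the residuals at the reference points (Theorem~\ref{th:hoffman}).
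\end{itemize}
No constraint qualification, compactness or continuity of the functions is assumed.

The closest earlier results belong to convex geometry. The perturbations that leave a given margin small form a neighbourhood of the boundary of a convex set in $\X^*$, and we must show that $N$ such sets cannot cover a ball. For neighbourhoods of hyperplanes this is the plank problem, solved by Bang \cite{Bang} in Euclidean spaces and by Ball \cite{Ball} in normed spaces. Kadets \cite{K} treated coverings by convex sets in Hilbert spaces, and Balitskiy \cite{Bal} and Ambrus \cite{A} gave further Euclidean extensions. Our proof of Theorem~\ref{th:hilbert} is a variational version of Bang's quadratic maximization, on which these works also rest. Ball's passage to general norms uses the finitely many normals of the planks, whereas our normals vary with the point. Outside Hilbert spaces we therefore argue differently, through second differences of suitable potentials and, for Theorem~\ref{th:main}, an induction on scales.

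Section 2 collects notation and tools. Section 3 contains the main results. Section 4 applies them to Hoffman's constants.

\section{Preliminaries}

Throughout, $\X\neq\{0\}$ is a real Banach space with dual $\X^*$, and $\Gamma_0(\X)$ is the set of proper lower semicontinuous convex functions on $\X$. We write $[s]_+:=\max\{s,0\}$, and $\dist(x,S)$ for the distance from $x$ to $S$. For $f\in\Gamma_0(\X)$ with $f(\bar x)=0$, the directional derivative and the \emph{local error bound modulus} are
\[
d^+f(\bar x,h):=\lim_{t\to0^+}\frac{f(\bar x+th)}{t},\qquad
\Er(f,\bar x):=\liminf_{x\to\bar x,\ f(x)>0}\frac{f(x)}{\dist(x,\Sol_f)},
\]
with $\inf\emptyset=+\infty$. The second definition is also used for nonconvex $f$.

Let $\eta\ge0$. We call $g\in\Gamma_0(\X)$ an \emph{$\eta$-perturbation of $f$ at $\bar x$} if, for every $\eta'>\eta$,
\[
f(x)-\eta'\|x-\bar x\|\le g(x)\le f(x)+\eta'\|x-\bar x\|\quad\text{for all $x$ near $\bar x$}.
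\]
The next statement is known \cite{KNT,KLT,WTY}. We include its short proof.

\begin{proposition}\label{pr:margin}
Let $f\in\Gamma_0(\X)$, $f(\bar x)=0$ and $0\le\eta<r\le|\gamma(f,\bar x)|$, with $r$ finite. Then $\Er(g,\bar x)\ge r-\eta$ for every $\eta$-perturbation $g$ of $f$ at $\bar x$.
\end{proposition}

\begin{proof}
Fix $0<c<r-\eta$. If $\gamma(f,\bar x)\ge r$, then $f(x)\ge r\|x-\bar x\|$ by convexity. Hence $g(x)\ge c\|x-\bar x\|\ge c\,\dist(x,\Sol_g)$ near $\bar x$.

If $\gamma(f,\bar x)\le-r$, there is $\hat x$ with $s:=\|\hat x-\bar x\|>0$ and $g(\hat x)\le-cs$. When $0<g(x)<\infty$, the point $x+\frac{g(x)}{g(x)+cs}(\hat x-x)$ lies in $\Sol_g$. So $\dist(x,\Sol_g)\le g(x)\|x-\hat x\|/(cs)$. Letting $x\to\bar x$ gives $\Er(g,\bar x)\ge c$.
\end{proof}

For a Banach space $\Y$, let $\mathcal U(\Y)$ be the class of finite functions on $\Y$ that are suprema of continuous affine functions whose linear parts have norm exactly one. Every $\varphi\in\mathcal U(\Y)$ is convex and $1$-Lipschitz, and satisfies
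\begin{equation}\label{slope}
\sup_{\|v\|\le t}\varphi(u+v)=\varphi(u)+t\qquad(u\in\Y,\ t\ge0).
\end{equation}

For $u\in\X^*$ put $f^u:=f+\langle u,\cdot-\bar x\rangle$. Then
\begin{equation}\label{reduction}
-\gamma(f^u,\bar x)=\sup_{\|h\|=1}\big(-d^+f(\bar x,h)-\langle u,h\rangle\big).
\end{equation}
As a function of $u$, this is identically $+\infty$, identically $-\infty$, or a member of $\mathcal U(\X^*)$.

We denote second differences by $\Delta_vF(u):=F(u+v)+F(u-v)-2F(u)$. We use two variational principles, both for a continuous function $G$ that is bounded above.
\begin{itemize}
\item[-] (Ekeland \cite{E}.) On a complete metric space with metric $d$, for every $u_0$ there is $u$ such that $G(u)\ge G(u_0)+d(u,u_0)$ and $G(v)\le G(u)+d(u,v)$ for all $v$.
\item[-] (Borwein and Preiss \cite{BP}.) On a Hilbert space, for every $\eta>0$ there are $u$ and $c$ such that $G(u)>\sup G-\eta$ and $u$ maximizes $G-\eta\|\cdot-c\|^2$.
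\end{itemize}

\section{Simultaneous Stabilization of Error Bounds on a Banach Space}

In this section $I$ is a finite or countable set. For each $i\in I$ we are given $f_i\in\Gamma_0(\X)$ and $\bar x_i\in\X$ with $f_i(\bar x_i)=0$. For $u\in\X^*$ we write
\[
f_i^u:=f_i+\langle u,\cdot-\bar x_i\rangle,\qquad\gamma_i(u):=\gamma(f_i^u,\bar x_i).
\]
In all proofs, $\Y:=\X^*$ and $\varphi_i:=-\gamma_i$. If $\gamma_i$ is infinite, any lower bound on $|\gamma_i(u)|$ holds trivially, and we replace $\varphi_i$ by the norm of $\Y$. By \eqref{reduction} we may thus assume that every $\varphi_i$ belongs to $\mathcal U(\Y)$.

We begin with Hilbert spaces, where the problem has an exact answer.

\begin{theorem}\label{th:hilbert}
Let $\varepsilon>0$, and let $r_i>0$ $(i\in I)$ be summable.
\begin{itemize}
\item[\rm(i)] If $\X$ is a Hilbert space and $2\sum_ir_i<\varepsilon$, there is $u\in\X^*$ with $\|u\|<\varepsilon$ and $|\gamma_i(u)|\ge r_i$ for all $i\in I$.
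\item[\rm(ii)] If $2\sum_ir_i>\varepsilon$, then on every Banach space $\X\ne\{0\}$ there are continuous convex functions $f_i$ for which no such $u$ exists.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $\eta>0$ put $w_i:=2(1+2\eta)r_i$ and $W:=\sum_iw_i$. Choose $\eta$ so that $W+\sqrt{2\eta}<\varepsilon$. Define
\[
G(u):=\sum_iw_i\big([\varphi_i(u)]_+-[\varphi_i(0)]_+\big)-\tfrac12\|u\|^2 .
\]
The series defines a convex $W$-Lipschitz function, so $G$ is continuous and bounded above. Let $u$ and $c$ be given by the Borwein--Preiss principle. If $\rho:=\|u\|>W$, then
\[
\eta>G(Wu/\rho)-G(u)\ge\tfrac12(\rho^2-W^2)-W(\rho-W)=\tfrac12(\rho-W)^2 .
\]
Hence $\|u\|<\varepsilon$ in all cases.

Fix $i$. The sum over $j\ne i$ is continuous and convex, so it has a subgradient at $u$. Insert the subgradient inequality into the statement that $u$ maximizes $G-\eta\|\cdot-c\|^2$, expand the squares, and divide by $w_i$. This gives a vector $b$ such that
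\begin{equation}\label{touch}
[\varphi_i(u+v)]_+\le[\varphi_i(u)]_++\langle b,v\rangle+\frac{\|v\|^2}{4r_i}\qquad\text{for all }v.
\end{equation}

Suppose $\varphi_i(u)\le0$. The left side of \eqref{touch} is nonnegative, which forces $b=0$. Taking the supremum over $\|v\|\le2r_i$ and using \eqref{slope}, we get $\varphi_i(u)+2r_i\le r_i$. So $\varphi_i(u)\le-r_i$.

Suppose $\varphi_i(u)>0$. By \eqref{slope} and \eqref{touch}, $t\le t\|b\|+t^2/(4r_i)$ for all $t>0$, so $\|b\|\ge1$. The choice $v=-2r_ib/\|b\|$ gives $0\le\varphi_i(u)-2r_i+r_i$. So $\varphi_i(u)\ge r_i$.

(ii) Let $\theta:=\varepsilon/(2\sum_ir_i)<1$. Enumerate $I$, and put $c_i:=\theta(r_i+2\sum_{j<i}r_j)$, $f_i:=c_i\|\cdot\|$ and $\bar x_i:=0$. Then $\gamma_i(u)=c_i-\|u\|$. The intervals $[c_i-\theta r_i,c_i+\theta r_i]$ cover $[0,\varepsilon)$. So every $u$ with $\|u\|<\varepsilon$ has $|\gamma_i(u)|<r_i$ for some $i$.
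\end{proof}

This proof uses the smoothness of the squared norm. With a less smooth norm we use a weaker penalty, and we compensate by making each term of the potential bounded. The truncation below is the familiar device for estimating the local time of a submartingale.

\begin{theorem}\label{th:smooth}
Let $|I|=N$, $1\le p\le2$ and $A\ge1$. Suppose that
\begin{equation}\label{psmooth}
\|u+v\|^p+\|u-v\|^p\le2\|u\|^p+2A\|v\|^p\qquad(u,v\in\X^*).
\end{equation}
If $r>0$ and $3(9AN^2)^{1/p}\,r<\varepsilon$, there is $u\in\X^*$ with $\|u\|<\varepsilon$ and $|\gamma_i(u)|\ge r$ for all $i\in I$.
\end{theorem}

\begin{proof}
Put $M:=9Nr$. Let $\chi(s)$ equal $0$ for $s\le0$, $s-s^2/(2M)$ for $0\le s\le M$, and $M/2$ for $s\ge M$. Then $\chi$ is nondecreasing and $\chi(s)+s^2/(2M)-[s]_+$ is convex. Hence
\begin{equation}\label{chi}
\Delta_b\chi(a)\ge\big[|b|-|a|\big]_+-b^2/M\qquad(a,b\in\R).
\end{equation}
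By the assumption on $r$, we can choose $\lambda>9N^2r/(2\varepsilon^p)$ with $\eta:=r-2\lambda A(3r)^p>0$. Let $F:=\sum_j\chi\circ\varphi_j$ and $G:=F-\lambda\|\cdot\|^p$. Take $u$ with $G(u)\ge\max\{G(0),\,\sup G-\eta/2\}$. Since $0\le F\le9N^2r/2$, we have $\|u\|<\varepsilon$.

Let $\|v\|\le3r$. By \eqref{psmooth}, $\Delta_vF(u)\le\eta+2\lambda A(3r)^p=r$. Put $b_j:=\varphi_j(u+v)-\varphi_j(u)$. Then $|b_j|\le3r$, and $\varphi_j(u-v)\ge\varphi_j(u)-b_j$ by convexity. The monotonicity of $\chi$ and \eqref{chi} give, for each $i$,
\[
r\ge\Delta_vF(u)\ge b_i-|\varphi_i(u)|-9Nr^2/M=b_i-|\varphi_i(u)|-r .
\]
By \eqref{slope}, the supremum of $b_i$ over $v$ is $3r$. Therefore $|\varphi_i(u)|\ge r$.
\end{proof}

\begin{remark}
If $\X=L_s$ with $1<s\le2$, then \eqref{psmooth} holds with $p=2$ and $A=1/(s-1)$ \cite{BCL}. Every margin below $\varepsilon\sqrt{s-1}/(9N)$ can then be reached. In any Banach space \eqref{psmooth} holds with $p=A=1$, which gives every margin below $\varepsilon/(27N^2)$.
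\end{remark}

Our main theorem lowers the exponent $2$ without any assumption on the space.

\begin{theorem}\label{th:main}
For every $\alpha>(1+\sqrt5)/2$ there is $c_\alpha>0$, depending only on $\alpha$, with the following property. If $\X$ is any Banach space, $|I|=N$ and $\varepsilon>0$, there is $u\in\X^*$ such that
\[
\|u\|<\varepsilon\qquad\text{and}\qquad|\gamma_i(u)|\ge\frac{c_\alpha\,\varepsilon}{N^{\alpha}}\quad\text{for all }i\in I .
\]
\end{theorem}

In the proof of Theorem~\ref{th:smooth}, the truncation level had to be of order $Nr$ because one direction $v$ might move all $N$ functions together. We shall first pass to a point where no direction moves many of the nearly vanishing functions. From there a lower truncation level suffices.

By a \emph{minorant} of $\varphi_j$ we mean a continuous affine function $\ell\le\varphi_j$. Its linear part $\ell'$ has norm at most one.

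\begin{definition}
Let $t,\kappa>0$. A point $u\in\Y$ is \emph{$(t,\kappa)$-sparse} if
\[
\sum_{j\in J}\ell_j'(v)^2\le\kappa\|v\|^2\qquad\text{for all }v\in\Y
\]
whenever $J\subseteq I$ and, for $j\in J$, $\ell_j$ is a minorant of $\varphi_j$ with $-t\le\ell_j(u)\le\varphi_j(u)\le t$.
\end{definition}

Every point is $(t,N)$-sparse. The next lemma improves sparseness at the price of a smaller scale $t$.

\begin{lemma}\label{le:step}
Let $|I|=N$, $t>0$, $1\le L\le K$ and $D:=2430Kt$. If $y$ is $(D,N/L)$-sparse, there is a $\big(t,N(1+\log K)/K\big)$-sparse point $u$ with
\[
\|u-y\|\le13122\,tK^2/L .
\]
\end{lemma}

\begin{proof}
Put
\[
\lambda:=\frac{N}{27K},\qquad m:=\frac{486\,tK}{L},\qquad\psi(s):=\frac{m[s]_+}{m+[s]_+}.
\]
The function $\psi$ is nondecreasing, takes values in $[0,m]$, and has derivative $\psi'(p)=m^2/(m+p)^2$ at $p>0$. We shall need
\begin{equation}\label{psi}
\Delta_b\psi(p)\ge-\frac{2\psi'(p)}{m}\,b^2\qquad(p>0,\ b\in\R).
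\end{equation}
By scaling it suffices to check this for $m=1$. If $|b|\le p$, then
\[
\Delta_b\psi(p)=-\frac{2b^2}{(1+p)(1+p-|b|)(1+p+|b|)}\ge-\frac{2b^2}{(1+p)^2}.
\]
For $|b|\ge p$ the left side of \eqref{psi} increases with $|b|$, while the right side decreases. This proves \eqref{psi}.

\emph{Step 1: choice of $u$.} Let $q_j:=\varphi_j(y)$, choose $\xi_j\in\partial\varphi_j(y)$, and define
\[
Q(x):=\sum_{j:\,q_j>0}\frac{\xi_j(x)^2}{m+q_j},\qquad F(x):=\sum_{j\in I}\psi(\varphi_j(y+x))-Q(x).
\]
The sparseness of $y$ applies to the indices with $0<q_j\le D$. The remaining denominators exceed $D$. Hence
\begin{equation}\label{Q}
Q(v)\le\Big(\frac{N}{Lm}+\frac ND\Big)\|v\|^2 .
\end{equation}
The function $F$ is continuous, $F\le Nm-Q$, and $F(0)\ge0$. Ekeland's principle, with the metric $\lambda\|\cdot\|$ and starting point $0$, gives $x$ such that
\begin{equation}\label{eke}
\lambda\|x\|+Q(x)\le Nm,\qquad F(x+v)\le F(x)+\lambda\|v\|\quad\text{for all }v .
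\end{equation}
Set $u:=y+x$. Then $\|u-y\|\le Nm/\lambda=13122\,tK^2/L$.

\emph{Step 2: transfer of sparseness from $y$ to $u$.} Let $p_j:=\varphi_j(u)$ and $P:=\{j:p_j>0\}$. For $j\in P$ choose $z_j\in\partial\varphi_j(u)$, and put $\theta_j:=\psi'(p_j)\in(0,1)$ and $s_j:=[q_j-p_j]_+$. We claim that
\begin{equation}\label{transfer}
\frac1m\sum_{j\in P}\theta_jz_j(v)^2\le\Big(\frac{N}{Lm}+\frac{9N}{D}\Big)\|v\|^2\qquad\text{for all }v .
\end{equation}

First take $v=\delta x$ in \eqref{eke}. For $j\in P$ we have $\psi(\varphi_j(u+\delta x))\ge\psi(p_j+\delta z_j(x))$. For $j\notin P$ we have $\psi(\varphi_j(u+\delta x))\ge0=\psi(p_j)$. Dividing by $\delta$ and letting $\delta\to0^+$, we obtain
\begin{equation}\label{radial}
\sum_{j\in P}\theta_jz_j(x)\le\lambda\|x\|+2Q(x)\le2Nm .
\end{equation}

Next let $j\in P$. If $s_j\le m+p_j$, then $\theta_js_j\le m$. Otherwise $q_j>0$ and $m+q_j=m+p_j+s_j<2s_j$. In that case $p_j\ge q_j+\xi_j(x)$ gives $|\xi_j(x)|\ge s_j$, and so $\theta_js_j\le s_j\le2\xi_j(x)^2/(m+q_j)$. Summing over both cases,
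\begin{equation}\label{drop}
\sum_{j\in P}\theta_js_j\le Nm+2Q(x)\le3Nm .
\end{equation}

The subgradient inequality $q_j\ge p_j-z_j(x)$ shows that $z_j(x)+s_j\ge0$. Consequently the number
\[
e_j:=p_j+s_j+\big(z_j(x)+s_j\big)
\]
satisfies $e_j\ge\max\{0,q_j,z_j(x)\}$. Since $\theta_jp_j\le m$, the estimates \eqref{radial} and \eqref{drop} give $\sum_{j\in P}\theta_je_j\le9Nm$.

It follows that the indices with $e_j>D$ have total weight $\sum\theta_j\le9Nm/D$. They contribute at most $9N\|v\|^2/D$ to the left side of \eqref{transfer}. If $e_j\le D$, the minorant $\ell_j:=p_j+z_j(\cdot-u)$ satisfies $-D\le\ell_j(y)\le q_j\le D$. By the sparseness of $y$, these indices contribute at most $N\|v\|^2/(Lm)$. This proves \eqref{transfer}.

\emph{Step 3: sparseness of $u$.} Let $J\subseteq I$, and for $j\in J$ let $\ell_j$ now be any minorant of $\varphi_j$ with $-t\le\ell_j(u)\le p_j\le t$. Fix a unit vector $h\in\Y$ and $\beta\in(0,1]$. Put
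\[
J_\beta:=\{j\in J:|\ell_j'(h)|\ge\beta\},\qquad v:=9th/\beta .
\]
We bound $\Delta_v(\psi\circ\varphi_j)(u)$ from below for each $j$.
\begin{itemize}
\item If $j\in J_\beta$, one of the values $\varphi_j(u\pm v)$ is at least $8t$. As $m\ge8t$, we have $\psi(8t)\ge4t$, while $\psi(p_j)\le t$. So the second difference is at least $2t$.
\item If $j\in P\setminus J_\beta$, it is at least $-2\theta_jz_j(v)^2/m$, by \eqref{psi} and the monotonicity of $\psi$.
\item For all other $j$ it is nonnegative, because $\psi(p_j)=0$.
\end{itemize}
We also have $\Delta_vQ(x)=2Q(v)$, and $\Delta_vF(x)\le2\lambda\|v\|$ by \eqref{eke}. Together with \eqref{Q} and \eqref{transfer}, these bounds give
\[
t\,|J_\beta|\le\lambda\|v\|+\Big(\frac{2N}{Lm}+\frac{10N}{D}\Big)\|v\|^2
=\frac{tN}{3K\beta}+\frac{2tN}{3K\beta^2}\le\frac{tN}{K\beta^2}.
\]
Therefore
\[
\sum_{j\in J}\ell_j'(h)^2=\int_0^12\beta|J_\beta|\,d\beta\le N\int_0^12\beta\min\Big\{1,\frac1{K\beta^2}\Big\}\,d\beta=\frac{N(1+\log K)}{K}.\qedhere
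\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Call $a>0$ \emph{admissible} if there is a constant $C$ with the following property: for every Banach space $\Y$, every $N$, all $\varphi_1,\dots,\varphi_N\in\mathcal U(\Y)$, and all $t>0$ and $K\ge1$, there is a $(t,N/K)$-sparse point of norm at most $CtK^a$. Call $a$ \emph{nearly admissible} if the same holds with $N(1+\log K)/K$ in place of $N/K$.

If $a$ is nearly admissible, then every larger number is admissible. Indeed, $1+\log K\le K^\delta/\delta$ for $\delta\in(0,1)$. Given $K_0\ge1$, the choice $K=(K_0/\delta)^{1/(1-\delta)}$ thus gives $(1+\log K)/K\le1/K_0$. So $a/(1-\delta)$ is admissible.

Lemma~\ref{le:step} with $L=1$ and $y=0$ shows that $2$ is nearly admissible. Hence the infimum $a_*$ of the admissible numbers is finite.

Now let $a$ be admissible with constant $C$. Given $t$ and $K$, put $L:=K^{1/(1+a)}$. There is a $(2430Kt,N/L)$-sparse point $y$ with $\|y\|\le2430\,CtKL^a$. The point $u$ provided by Lemma~\ref{le:step} satisfies
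\[
\|u\|\le2430\,CtKL^a+13122\,tK^2/L=(2430\,C+13122)\,t\,K^{2-1/(1+a)} .
\]
So $2-1/(1+a)$ is nearly admissible. Letting $a\downarrow a_*$ gives $a_*\le2-1/(1+a_*)$, that is, $a_*^2\le a_*+1$. Thus $a_*\le(1+\sqrt5)/2$, and $\alpha$ is admissible, say with constant $C$.

Put $c_\alpha:=1/(2^{\alpha+1}C)$ and $r:=c_\alpha\varepsilon/N^\alpha$. With $t=r$ and $K=2N$ we obtain an $(r,1/2)$-sparse point $u$ with $\|u\|\le\varepsilon/2$. Suppose that $|\varphi_i(u)|<r$ for some $i$. Since $\varphi_i\in\mathcal U(\Y)$, it has a minorant $\ell$ with $\|\ell'\|=1$ and $\ell(u)>-r$. This contradicts sparseness for $J=\{i\}$.
\end{proof}

For countable families a common truncation level is no longer available. We use instead the function $\sqrt{[s]_+}$, which does not decrease under averaging with the Poisson kernel at any scale.

\begin{theorem}\label{th:countable}
Let $\X$ be any Banach space, and let $0<r_i\le\varepsilon$ $(i\in I)$ satisfy
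\[
\sum_{i\in I}\sqrt{r_i/\varepsilon}\,\big(1+\log(\varepsilon/r_i)\big)<\frac1{24}.
\]
Then there is $u\in\X^*$ with $\|u\|<\varepsilon$ and $|\gamma_i(u)|\ge r_i$ for all $i\in I$. In particular, for $I=\{1,2,\dots\}$ one may take $r_i=c\,\varepsilon/(i^2\log^5(i+1))$ with an absolute constant $c>0$.
\end{theorem}

\begin{proof}
Replacing $\varphi_i$ by $\varphi_i(\varepsilon\,\cdot)/\varepsilon$, we may assume $\varepsilon=1$. Put $w_i:=24\sqrt{r_i}\,(1+\log(1/r_i))$, so that $W:=\sum_iw_i<1$. Define
\[
F(u):=\sum_iw_i\Big(\sqrt{[\varphi_i(u)]_+}-\sqrt{[\varphi_i(0)]_+}\Big),\qquad\omega(s):=\min\{s,\sqrt s\}.
\]
Then $|F(u)-F(v)|\le W\sqrt{\|u-v\|}$. The function $\omega$ is concave and increasing, so $\omega(\|u-v\|)$ is a complete metric on $\Y$. The function $G:=F-\omega(\|\cdot\|)$ is continuous and bounded above. It vanishes at $0$ and is negative for $\|u\|\ge1$. Ekeland's principle, applied to $G$ in this metric from the point $0$, gives $u$ with $\|u\|<1$ and
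\begin{equation}\label{omega}
F(u+v)\le F(u)+2\omega(\|v\|)\qquad\text{for all }v .
\end{equation}

Let $\zeta$ be a random variable with density $1/(\pi(1+s^2))$. The Poisson formula for the real part of the square root on the upper half-plane reads
\begin{equation}\label{poisson}
\E\sqrt{[a+b\zeta]_+}=H(a,b):=\Big(\frac{a+\sqrt{a^2+b^2}}{2}\Big)^{1/2}\ge\sqrt{[a]_+}.
\end{equation}
For $0<t\le1$, splitting the integral at $|\zeta|=1/t$ gives
\begin{equation}\label{cost}
\E\,\omega(t|\zeta|)\le\frac2\pi\Big(\frac t2\log(1+t^{-2})+2t\Big)\le\frac32\,t\big(1+\log(1/t)\big).
\end{equation}

Suppose that $a:=\varphi_i(u)$ satisfies $|a|<r_i$ for some $i$. Put $t:=8r_i$. Since $w_i<1$, we have $t<1$. Let $\|v\|\le t$, substitute $\zeta v$ in \eqref{omega}, and take expectations. Termwise integration is justified because $\E\sqrt{|\zeta|}<\infty$.

For $j\ne i$, bound $\varphi_j$ below by a minorant that is exact at $u$. By \eqref{poisson}, the expected increment of the $j$th term is nonnegative. For $j=i$, we can choose a minorant $\ell$ and the vector $v$ so that $(\ell(u),\ell'(v))$ is arbitrarily close to $(a,t)$. With \eqref{cost} this gives
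\[
w_i\big(H(a,t)-\sqrt{[a]_+}\big)\le3t\big(1+\log(1/t)\big)\le w_i\sqrt{r_i}.
\]
If $a\ge0$, then $H(a,t)\ge2\sqrt{r_i}$ and $\sqrt a<\sqrt{r_i}$. If $a<0$, then $H(a,t)\ge\sqrt{7r_i/2}$. In both cases the left side exceeds $w_i\sqrt{r_i}$, a contradiction.
\end{proof}

The following corollary translates the margins into error bound moduli.

\begin{corollary}\label{co:moduli}
Let $u$ be given by one of Theorems~\ref{th:hilbert}--\ref{th:countable}, and let $r_i$ be the corresponding lower bounds for $|\gamma_i(u)|$.
\begin{itemize}
\item[\rm(i)] For every $i\in I$, $\Er(f_i^u,\bar x_i)\ge r_i$. Moreover, $\Er(g,\bar x_i)\ge r_i-\eta$ for every $\eta$-perturbation $g$ of $f_i^u$ at $\bar x_i$ with $\eta<r_i$.
\item[\rm(ii)] If $I$ is finite and all $\bar x_i$ equal $\bar x$, the possibly nonconvex function $f:=\min_if_i$ satisfies $\Er(f+\langle u,\cdot-\bar x\rangle,\bar x)\ge\min_ir_i$.
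\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Proposition~\ref{pr:margin}. In (ii), the perturbed function is $\min_if_i^u$. At each point it agrees with some $f_i^u$, and its solution set contains $\Sol_{f_i^u}$. So (ii) follows from (i).
\end{proof}

\begin{remark}\label{rem:random}
(a) The moduli, like the margins, cannot be of better order than $\varepsilon/N$. Take $f_i=(i\varepsilon/N)\|\cdot\|$ for $i=1,\dots,N$. If $\|u\|<\varepsilon$, then $0<i\varepsilon/N-\|u\|\le\varepsilon/N$ for some $i$, and this number equals $\Er(f_i^u,0)$. The best exponent valid in all Banach spaces thus lies between $1$ and $(1+\sqrt5)/2$. We have not determined it.

(b) If $\X$ is infinite-dimensional, no random perturbation with a law fixed in advance can guarantee a positive margin with a fixed probability, even for $N=1$. A Radon probability measure on $\X^*$ gives mass arbitrarily close to one to some compact convex set $C$. For $f(x):=\max_{c\in C}\langle-c,x\rangle$ one has $\gamma(f^u,0)=0$ for every $u\in C$.
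\end{remark}

\begin{remark}
The existence proofs used only that $\varphi_i\in\mathcal U(\Y)$, so they apply in Banach spaces $\Y$ that are not duals. For a nonempty closed convex set $C\ne\Y$, the function
\[
\varphi(u):=\sup_{\xi\in\Y^*,\ \|\xi\|=1}\Big(\xi(u)-\sup_C\xi\Big)
\]
belongs to $\mathcal U(\Y)$ and vanishes on the boundary of $C$. Thus Theorem~\ref{th:main} also says the following. Given $N$ such sets in a Banach space, every ball of radius $\varepsilon$ contains a point at distance at least $c_\alpha\varepsilon/N^\alpha$ from all their boundaries.
\end{remark}

\section{Application to Hoffman's Constants for Semi-infinite Linear Systems}

Let $T$ be a nonempty set, and let $a^*:T\to\X^*$ and $b:T\to\R$ be bounded. The system $\langle a^*(t),x\rangle\le b(t)$, $t\in T$, has residual function and \emph{Hoffman constant}
\[
f_{a^*,b}(x):=\sup_{t\in T}\big(\langle a^*(t),x\rangle-b(t)\big),\qquad
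\sigma(a^*,b):=\inf_{f_{a^*,b}(x)>0}\frac{f_{a^*,b}(x)}{\dist(x,\Sol_{f_{a^*,b}})}.
\]
We consider $N$ such systems $(T_i,a_i^*,b_i)$, with reference points $\bar x_i$ satisfying $f_{a_i^*,b_i}(\bar x_i)=0$. For instance, they may be one system with $N$ right-hand sides, or $N$ blocks of one system.

\begin{theorem}\label{th:hoffman}
Let $\varepsilon>0$, $\alpha>(1+\sqrt5)/2$ and $r:=c_\alpha\varepsilon/(2N)^\alpha$. If $\X$ is a Hilbert space, one may instead take any $r\in(0,\varepsilon/(4N))$. Then there is $u\in\X^*$ with $\|u\|<\varepsilon$ and the following property. For every $\eta\in[0,r)$ there is $c>0$ such that $\sigma(\tilde a^*,\tilde b)\ge c$ whenever, for some $i$,
\[
\tilde a^*(t)=a_i^*(t)+u+e(t),\qquad\tilde b(t)=b_i(t)+\langle u+e(t),\bar x_i\rangle\qquad(t\in T_i),
\]
where $e:T_i\to\X^*$ and $\sup_t\|e(t)\|\le\eta$. If every constraint of the $i$th system is active at $\bar x_i$, then its perturbations satisfy $\sigma(\tilde a^*,\tilde b)\ge r-\eta$.
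\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:main} or Theorem~\ref{th:hilbert} to $2N$ functions: the residuals $f_{a_i^*,b_i}$ at $\bar x_i$, and the homogeneous residuals $f_{a_i^*,0}$ at $0$. Let $u$ be the resulting perturbation.

Fix $i$, drop it from the notation, and translate so that $\bar x=0$. Put $f:=f_{a^*,b}$ and $g:=f_{\tilde a^*,\tilde b}$. Then $g(0)=0$ and $|g-f^u|\le\eta\|\cdot\|$. Both numbers
\[
\gamma:=\gamma(f^u,0),\qquad\rho:=\inf_{\|h\|=1}\sup_{t\in T}\langle a^*(t)+u,h\rangle
\]
have absolute value at least $r$. We distinguish three cases, in each of which the estimate is classical (compare \cite{R,LT,D}).
\begin{itemize}
\item Let $\gamma\ge r$. Then $g\ge(r-\eta)\|\cdot\|$, so $\sigma(\tilde a^*,\tilde b)\ge r-\eta$.

\item Let $\rho\le-r$, and let $0<c<r-\eta$. There is a unit vector $h$ with $\langle\tilde a^*(t),h\rangle\le-c$ for all $t$. If $g(x)>0$, then $x+g(x)h/c\in\Sol_g$. Again $\sigma(\tilde a^*,\tilde b)\ge r-\eta$.

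\item Let $\gamma\le-r$ and $\rho\ge r$. There is $\hat x\neq0$ with $\mu:=-f^u(\hat x)-\eta\|\hat x\|>0$, and so $g(\hat x)\le-\mu$. Since $g\ge(r-\eta)\|\cdot\|-\sup_Tb$, the set $\Sol_g$ lies in the ball of radius $R:=\sup_Tb/(r-\eta)$ about $0$. In particular $R>0$. If $g(x)>0$, take $y$ on the segment $[\hat x,x]$ with $g(y)=0$. By convexity,
\[
\frac{g(x)}{\dist(x,\Sol_g)}\ge\frac{g(x)}{\|x-y\|}\ge\frac{-g(\hat x)}{\|y-\hat x\|}\ge\frac{\mu}{2R}.
\]
Neither $\mu$ nor $R$ depends on $e$.
\end{itemize}
The minimum of these bounds over $i$ is the required $c$. If all constraints are active at $\bar x=0$, then $b=0$ and $\gamma=\rho$, so the third case does not occur.
\end{proof}

Finally, we show why the homogeneous systems were included in the proof.

\begin{example}
Let $\X=\R$, and consider the system $x\le0$, $0\cdot x\le1$. Its residual is $f(x)=\max\{x,-1\}$. The only boundary point of the solution set is $0$, and $\gamma(f,0)=-1$. For $0<\delta<1$, the perturbation $u=-\delta$ gives the system
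\[
(1-\delta)x\le0,\qquad-\delta x\le1,
\]
whose solution set is $[-1/\delta,0]$. Points $x<-1/\delta$ show that its Hoffman constant is at most $\delta$. A positive margin at all boundary points, which is the condition in \cite[Theorem 4.1]{WTY}, therefore does not by itself control the global constant. Here $\rho=0$ for the unperturbed system, and Theorem~\ref{th:hoffman} removes this degeneracy together with the local one.
\end{example}

\begin{thebibliography}{99}
\bibitem{H} A.~J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{R} S.~M. Robinson, An application of error bounds for convex programming in a linear space, \emph{SIAM J. Control} 13 (1975), 271--273.
\bibitem{P} J.-S. Pang, Error bounds in mathematical programming, \emph{Math. Program.} 79 (1997), 299--332.
\bibitem{LT} Z.-Q. Luo and P. Tseng, Perturbation analysis of a condition number for linear systems, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 636--660.
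\bibitem{D} S. Deng, Perturbation analysis of a condition number for convex inequality systems and global error bounds for analytic systems, \emph{Math. Program.} 83 (1998), 263--276.
\bibitem{AC} D. Az\'e and J.-N. Corvellec, On the sensitivity analysis of Hoffman constants for systems of linear inequalities, \emph{SIAM J. Optim.} 12 (2002), 913--927.
\bibitem{NKT} H.~V. Ngai, A.~Y. Kruger and M. Th\'era, Stability of error bounds for semi-infinite convex constraint systems, \emph{SIAM J. Optim.} 20 (2010), 2080--2096.
\bibitem{KNT} A.~Y. Kruger, H.~V. Ngai and M. Th\'era, Stability of error bounds for convex constraint systems in Banach spaces, \emph{SIAM J. Optim.} 20 (2010), 3280--3296.
\bibitem{KLT} A.~Y. Kruger, M.~A. L\'opez and M. Th\'era, Perturbation of error bounds, \emph{Math. Program.} 168 (2018), 533--554.
\bibitem{WTY} Z. Wei, M. Th\'era and J.-C. Yao, Perturbation analysis of error bounds for convex functions on Banach spaces, arXiv:2410.03687 (2024).
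\bibitem{Bang} T. Bang, A solution of the ``plank problem'', \emph{Proc. Amer. Math. Soc.} 2 (1951), 990--993.
\bibitem{Ball} K. Ball, The plank problem for symmetric bodies, \emph{Invent. Math.} 104 (1991), 535--543.
\bibitem{K} V. Kadets, Coverings by convex bodies and inscribed balls, \emph{Proc. Amer. Math. Soc.} 133 (2005), 1491--1496.
\bibitem{Bal} A. Balitskiy, A multi-plank generalization of the Bang and Kadets inequalities, \emph{Israel J. Math.} 245 (2021), 209--230.
\bibitem{A} G. Ambrus, A generalization of Bang's lemma, arXiv:2201.08823 (2022).
\bibitem{E} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{BP} J.~M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, \emph{Trans. Amer. Math. Soc.} 303 (1987), 517--527.
\bibitem{BCL} K. Ball, E.~A. Carlen and E.~H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994), 463--482.
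\end{thebibliography}

\end{document}
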